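\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wmin}{w_{\min}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\DPCluster}{\texttt{DP-Cluster}}
\newcommand{\DPGaussian}{\texttt{DP-Gaussian}}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\TV}{TV}

\title{Privately Learning Gaussian Mixtures by Clustering:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
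Differentially private (DP) synthetic data allows many models to be trained on sensitive records at a single privacy cost. Zhou, Zhou, Mirrokni, Epasto, and Cohen-Addad generate such data by running DP $k$-means and privately fitting a Gaussian to each cluster. Their main theorem says that this procedure learns a well-separated Gaussian mixture model (GMM). We give a short proof under the same separation condition and with no more samples. It uses no random matrix theory: the data are controlled by the binomial Chernoff bound and the integral $\E\, e^{Z^2/4}=\sqrt2$ for a standard normal $Z$. A direct coupling then gives the guarantee for downstream training. We also supply a dependence on the scale of the data that the original statement omits and that no algorithm can avoid.
\end{abstract}

\section{Introduction}

Models trained on sensitive records can leak those records. One remedy is to estimate the data distribution under differential privacy~\cite{DMNS06} and then train on samples from the estimate. Zhou, Zhou, Mirrokni, Epasto, and Cohen-Addad~\cite{ZZM25} do this by embedding the records in $\R^d$, clustering them privately, and releasing one Gaussian per cluster. They justify the method by showing that it recovers a separated GMM, whichever approximate $k$-means algorithm is used.

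In this paper, we show that their theorem follows from two lemmas of a few lines each and a union bound.

\subsection{Problem Definition}

We receive $N$ independent samples from
\[
\calD=\sum_{i=1}^k w_i\,\calN(\mu_i,\Sigma_i),\qquad 0\prec\Sigma_i\preceq\sigma^2I,\qquad \wmin:=\min_i w_i>0,
\]
and must privately estimate the weights, means, and covariances up to relabeling. We are given a DP estimator for a single Gaussian and a DP $k$-means algorithm with multiplicative error $\zeta\ge1$. For a failure probability $\beta$, the separation condition of~\cite{ZZM25} is
\begin{equation}\label{eq:sep}
\Delta:=\min_{i\ne j}\norm{\mu_i-\mu_j}\ \ge\ 3\sigma\left[\sqrt d+\sqrt{2\ln(3N/\beta)}+\sqrt{12\zeta d/\wmin}\right].
\end{equation}

\subsection{Our Contributions}

Our main contribution is a simpler proof of the following result, which is Theorem~1.1 (formally, Theorem~G.7) of~\cite{ZZM25}.

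\begin{theorem}[Informal Parameter Estimation; See Theorems~\ref{thm:privacy} and~\ref{thm:main}]
Suppose the single-Gaussian estimator needs $m$ samples. Under~\eqref{eq:sep}, Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP and, from
\[
N=\tilde O\left(\frac{m}{\wmin}+\frac{k}{\gamma^2}+\frac{k}{\eps\gamma}\right)
\]
samples, learns the weights to $\ell_1$ error $\gamma$ and every component to the accuracy of that estimator.
\end{theorem}

The term $k/\gamma^2$ improves on the original $k^2/\gamma^2$. We also reprove the consequence for classification, which is Theorem~1.2 (formally, Theorem~G.11) of~\cite{ZZM25}.

\begin{theorem}[Informal Downstream Training; See Theorem~\ref{thm:downstream}]
If every class is a separated GMM, then running Algorithm~\ref{alg:main} on polynomially many samples per class gives a synthetic distribution on which every $(z,\lambda)$-H\"older loss, $z\in[1,2]$, has the correct expectation up to $\lambda\alpha$.
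\end{theorem}

\paragraph{A correction concerning scale.}
Theorem~\ref{thm:main} holds for any notion of accuracy. Substituting the single-Gaussian guarantee as quoted in~\cite[Theorem~E.1]{ZZM25} therefore gives their Theorem~G.7 as printed. However, both printed statements promise Euclidean error $\alpha$ from a number of samples independent of $\sigma$, which is impossible for large $\sigma$ (Appendix~\ref{apx:estimator}). The estimator they quote~\cite{HKMN23} is accurate in total variation distance. Using its actual guarantee, Corollary~\ref{cor:explicit} gives the printed theorem for $\sigma\le1$. For $\sigma>1$ it gives the same conclusion with $\alpha/\sigma^2$ in place of $\alpha$ in the sample size.

\subsection{Related Works}

\paragraph{Clustering separated mixtures.}
Learning a GMM by first clustering it goes back to Dasgupta~\cite{Das99}. The proof in~\cite{ZZM25}, the only earlier proof of this theorem that we know, is modeled on Awasthi and Vijayaraghavan~\cite{AV18}. We keep its geometric plan: find a center near each mean, then classify by the nearest center. That a cheap $k$-means solution has a center near each mean is a standard step in spectral clustering~\cite{KV09,KK10,AS12}, and Lei and Rinaldo~\cite[Lemma~5.3]{LR15} analyze approximate $k$-means through the Frobenius norm alone. Lemma~\ref{lem:cluster} is a version of this known argument.

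\paragraph{DP Gaussian mixture models.}
Kamath, Sheffet, Singhal, and Ullman~\cite{KSSU19} and Cohen, Kaplan, Mansour, Stemmer, and Tsfadia~\cite{CKM21} also separate the components privately and then estimate each one. Arbas, Ashtiani, and Liaw~\cite{AAL23} privatize a non-private parameter learner. These works allow weaker separation, but they analyze other algorithms.

\paragraph{Transport between mixtures.}
Coupling two mixtures by coupling their labels and then their components is the idea behind the distances of Chen, Georgiou, and Tannenbaum~\cite{CGT17} and Delon and Desolneux~\cite{DD19}. We use it in Lemma~\ref{lem:coupling}.

\subsection{Preliminaries}

Standard facts are collected in Appendix~\ref{apx:prelim}.

\paragraph{Notation.}
The norm $\norm{\cdot}$ is Euclidean, and $\eps,\delta,\alpha,\beta,\gamma\in(0,1)$. The \emph{cost} of centers $c_1,\dots,c_k$ on points $x_1,\dots,x_N$ is $\sum_t\min_j\norm{x_t-c_j}^2$, and $\OPT$ is the least possible cost. An estimate $(\hat\mu,\hat\Sigma)$ of $\calN(\mu,\Sigma)$ has \emph{relative error} at most $a$ if
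\[
\norm{\Sigma^{-1/2}(\hat\mu-\mu)}\le a
\qquad\text{and}\qquad
\norm{\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I}_F\le a.
\]
When $\Sigma\preceq\sigma^2I$, this implies $\norm{\hat\mu-\mu}\le\sigma a$ and $\norm{\hat\Sigma-\Sigma}_F\le\sigma^2a$.

\section{Overview of Techniques}

Algorithm~\ref{alg:main} is the estimation phase of~\cite[Algorithm~1]{ZZM25}. We divide the privacy budget with different constants, because replacing one record can alter two cells.

\begin{algorithm}[ht]
\caption{DP Mixture Estimation}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} points $x_1,\dots,x_N\in\R^d$, number of clusters $k$, privacy parameters $\eps,\delta$
\State $c_1,\dots,c_k\gets\DPCluster(x_1,\dots,x_N)$
\For{$j=1,\dots,k$}
\State $D_j\gets$ the list of points whose nearest center is $c_j$, with ties going to the lowest index
\State $n_j\gets\max\{0,\ |D_j|+\Lap(10/\eps)\}$
\State $(\hat\mu_j,\hat\Sigma_j)\gets\DPGaussian(D_j)$
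\EndFor
\State \textbf{return} $\hat w=n/\norm{n}_1$ (uniform if $n=0$) and $(\hat\mu_j,\hat\Sigma_j)_{j\le k}$
\end{algorithmic}
\end{algorithm}

\subsection{Subroutines}

As in~\cite{ZZM25}, the two subroutines are hypotheses of the theorem. Fix any notion of an \emph{accurate} estimate of a Gaussian.

\begin{itemize}
\item[(A1)] \DPCluster{} is $(\eps/5,\delta/5)$-DP. With probability at least $1-\beta/6$ over the sample and its coins, its centers have cost at most $\zeta\cdot\OPT+\eta$, where $\eta\le\zeta\sigma^2dN$.
\item[(A2)] \DPGaussian{} is $(\eps/10,\delta/10)$-DP under inserting, deleting, or replacing one entry of its input list. On $m$ or more independent samples from a Gaussian, it is accurate with probability at least $1-\beta/(6k)$.
\end{itemize}

Condition (A1) is weaker than the original one, which has $\eta=o(\zeta\sigma^2dN)$ and no failure probability. Appendix~\ref{apx:estimator} checks (A2) for the estimator used in~\cite{ZZM25}.

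\subsection{The Simplification}

Write each sample as the mean of its component plus a noise vector. The original proof bounds the operator norm of the noise matrix, using concentration of each component's sample covariance. It then uses this only to bound the Frobenius norm. But the Frobenius norm is the length of a single Gaussian vector in $\R^{dN}$. So one tail bound, applied in dimensions $dN$ and $d$, controls both the total noise and the largest noise vector. These two numbers and the component sizes are all that the geometry requires. There is also enough room in~\eqref{eq:sep} for a crude tail bound, which Markov's inequality provides.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Step & In~\cite{ZZM25} & Here\\
\midrule
Total noise & Sample covariance concentration (Lemma G.4) & Lemma~\ref{lem:tail} in $\R^{dN}$\\
Largest noise & Hanson--Wright inequality & Lemma~\ref{lem:tail} in $\R^{d}$\\
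Sizes and weights & DKW and Chernoff bounds (Lemma G.3) & Chernoff bound\\
Cells are components & Lemma G.5 and Theorem G.6 & Lemma~\ref{lem:cluster}\\
Downstream loss & Gaussian $W_2$ formula, Powers--St{\o}rmer (Appendix F) & Lemma~\ref{lem:coupling}\\
\bottomrule
\end{tabular}
\end{center}

One point needs care: conditioned on correct clustering, the samples are no longer Gaussian. We avoid this conditioning by the usual device of comparing with an ideal run that knows the labels.

\section{Theoretical Analysis}

\subsection{Privacy Analysis}

\begin{theorem}\label{thm:privacy}
Under (A1) and (A2), Algorithm~\ref{alg:main} is $(3\eps/5,2\delta/5)$-DP.
\end{theorem}

\begin{proof}
The centers cost $(\eps/5,\delta/5)$. For fixed centers, replacing one point changes at most two cells, each by one insertion, deletion, or replacement. Hence the counts have $\ell_1$ sensitivity $2$ and cost $(\eps/5,0)$, and the Gaussian estimates cost $2\cdot(\eps/10,\delta/10)$. Apply composition.
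\end{proof}

The rest of the pipeline in~\cite{ZZM25} consists of post-processing and two optional $(\eps/5,\delta/5)$-DP filters, so the whole pipeline is $(\eps,\delta)$-DP.

\subsection{Learning GMMs via \texorpdfstring{$k$}{k}-Means Clustering}

We start with the tail bound, which is the textbook exponential moment argument for a $\chi^2$ variable.

\begin{lemma}\label{lem:tail}
If $g\sim\calN(0,S)$ in $\R^p$ with $S\preceq\sigma^2I$, then $\Pr[\norm g^2>\sigma^2(2p+4s)]\le e^{-s}$ for all $s\ge0$.
\end{lemma}

\begin{proof}
Write $g=S^{1/2}u$ with $u$ standard normal, so that $\norm g\le\sigma\norm u$. Apply Markov's inequality to $e^{\norm u^2/4}$, whose mean is $2^{p/2}\le e^{p/2}$.
\end{proof}

The second lemma is deterministic, so the centers may depend on the data in any way.

\begin{lemma}\label{lem:cluster}
Let $x_t=\mu_{\ell_t}+g_t$ for $t\in[N]$, where every label in $[k]$ occurs at least $b>0$ times. Let $c_1,\dots,c_k$ have cost $K$, and put
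\[
r=\max_t\norm{g_t},\qquad T=\sum_t\norm{g_t}^2,\qquad \rho=\sqrt{2(K+T)/b}.
\]
If $\Delta>2(r+\rho)$, there is a permutation $\pi$ such that $c_{\pi(\ell_t)}$ is the unique nearest center to $x_t$ for every $t$.
\end{lemma}

\begin{proof}
Let $h(x)=\min_j\norm{x-c_j}$. If $\ell_t=i$, then $h(\mu_i)^2\le2h(x_t)^2+2\norm{g_t}^2$. Summing over these $t$ gives $h(\mu_i)\le\rho$, so some center $c_{\pi(i)}$ is within $\rho$ of $\mu_i$. Now, for $\ell_t=i\ne j$,
\[
\norm{x_t-c_{\pi(i)}}\le r+\rho<\Delta-r-\rho\le\norm{x_t-c_{\pi(j)}}.
\]
In particular $\pi$ is injective, so this inequality compares $c_{\pi(i)}$ with every other center.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $L=\ln(12k/\beta)$. Assume (A1), (A2), the separation~\eqref{eq:sep}, and
\begin{equation}\label{eq:N}
N\ge\max\left\{\frac{2m}{\wmin},\ \frac{12L}{\wmin},\ \frac{48kL}{\gamma^2},\ \frac{40kL}{\eps\gamma}\right\}.
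\end{equation}
Then with probability at least $1-\beta$, the output of Algorithm~\ref{alg:main} can be relabeled so that $\norm{\hat w-w}_1\le\gamma$ and each $(\hat\mu_i,\hat\Sigma_i)$ is an accurate estimate of $\calN(\mu_i,\Sigma_i)$.
\end{theorem}

\begin{proof}
Write $x_t=\mu_{\ell_t}+g_t$, where $\ell_t$ is the component that generated $x_t$. Given the labels, the $g_t\sim\calN(0,\Sigma_{\ell_t})$ are independent. Let $G_i$ be the list of samples with label $i$, and let $N_i=|G_i|$.

The \emph{ideal run} executes the loop of Algorithm~\ref{alg:main} on $G_1,\dots,G_k$, with Laplace noises $\xi_1,\dots,\xi_k$. Whenever the actual cells are $G_1,\dots,G_k$ in some order, let the actual run use the same noise and coins on $G_i$ as the ideal run. This does not change its distribution, since the noises and coins are i.i.d.\ across cells and independent of the labeled sample and the centers.

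With $r,T,K$ as in Lemma~\ref{lem:cluster}, consider the following events. For (b), (c), and (f), condition on the labels first.
\begin{center}\small
\begin{tabular}{llll}
\toprule
&Event&Failure bound&Reason\\
\midrule
(a)&$K\le\zeta T+\eta$&$\beta/6$&(A1) and $\OPT\le T$\\
(b)&$r^2\le\sigma^2(2d+4\ln(3N/\beta))$&$\beta/3$&Lemma~\ref{lem:tail} for each $g_t$\\
(c)&$T\le\frac52\sigma^2dN$&$e^{-L}$&Lemma~\ref{lem:tail} for $(g_1,\dots,g_N)$, $s=N/8\ge L$\\
(d)&$|N_i-w_iN|\le\sqrt{3Lw_iN}$ for all $i$&$2ke^{-L}$&Chernoff, as $w_iN\ge12L$\\
(e)&$|\xi_i|\le10L/\eps$ for all $i$&$ke^{-L}$&Laplace tail\\
(f)&each ideal estimate with $N_i\ge m$ is accurate&$\beta/6$&(A2)\\
\bottomrule
\end{tabular}
\end{center}
The failure bounds sum to at most $2\beta/3+4ke^{-L}=\beta$. Suppose all six events hold.

\underline{Components.} By (d) and~\eqref{eq:N}, every $N_i$ is at least $b:=\wmin N/2\ge m$. By (a) and (c), $K+T\le2\zeta T+\eta\le6\zeta\sigma^2dN$, so $\rho^2\le24\zeta\sigma^2d/\wmin$. Together with (b), this gives
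\[
2(r+\rho)\le2\sqrt2\,\sigma\left[\sqrt d+\sqrt{2\ln(3N/\beta)}+\sqrt{12\zeta d/\wmin}\right]<\Delta .
\]
By Lemma~\ref{lem:cluster}, the cells are $G_1,\dots,G_k$ in some order. After relabeling, the two runs therefore agree, and (f) shows that all $k$ estimates are accurate.

\underline{Weights.} Truncating a noisy count at $0$ only moves it closer to $w_iN$. Hence (d), (e), $\sum_i\sqrt{w_i}\le\sqrt k$, and~\eqref{eq:N} give
\[
\norm{n/N-w}_1\le\sqrt{\frac{3kL}{N}}+\frac{10kL}{\eps N}\le\frac\gamma2 .
\]
Normalizing $n/N$ moves it by $\bigl|1-\norm{n/N}_1\bigr|\le\gamma/2$ in $\ell_1$, so $\norm{\hat w-w}_1\le\gamma$.
\end{proof}

Inserting the sample size of the estimator named in~\cite{ZZM25} gives the explicit form.

\begin{corollary}\label{cor:explicit}
Let $a=\alpha/\max\{1,\sigma^2\}$, and let \DPGaussian{} be the estimator of Appendix~\ref{apx:estimator} with relative error $a$. Assume (A1), \eqref{eq:sep}, and
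\[
N=\tilde\Omega\left(\frac{kL}{\gamma^2}+\frac{kL}{\eps\gamma}+\frac{d^2+\ln^2(1/\beta)}{\wmin a^2}+\frac{d^2+\ln(1/\beta)}{\wmin a\eps}+\frac{\ln(1/\delta)}{\wmin\eps}\right).
\]
Then Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP, and with probability at least $1-\beta$, after relabeling,
\[
\norm{\hat w-w}_1\le\gamma,\qquad \norm{\hat\mu_i-\mu_i}\le\alpha,\qquad \norm{\hat\Sigma_i-\Sigma_i}_F\le\alpha\qquad\text{for all }i.
\]
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:privacy} and~\ref{thm:main} with $m$ from~\eqref{eq:m}, and note that $\sigma a\le\alpha$ and $\sigma^2a\le\alpha$.
\end{proof}

\subsection{Utility Analysis}

Fix $z\in[1,2]$ and $R\ge\max_{i,j}\norm{\mu_i-\mu_j}$, and put $Q=(R^2+\sigma^2d)^{z/2}$. We couple the true and estimated mixtures by driving all their components with one standard normal vector.

\begin{lemma}\label{lem:coupling}
Suppose $\norm{\hat w-w}_1\le\gamma$ and each $(\hat\mu_i,\hat\Sigma_i)$ has relative error at most $a<1$. Then there is a coupling of $X\sim\calD$ and $\tilde X\sim\sum_i\hat w_i\,\calN(\hat\mu_i,\hat\Sigma_i)$ with $\E\norm{X-\tilde X}^z\le\gamma Q+4(\sigma a)^z$.
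\end{lemma}

\begin{proof}
Couple labels $J\sim w$ and $J'\sim\hat w$ so that $\Pr[J\ne J']\le\gamma/2$. Independently, draw $u\sim\calN(0,I)$. With $B_i=\Sigma_i^{-1/2}\hat\Sigma_i\Sigma_i^{-1/2}$, put
\[
U_i=\mu_i+\Sigma_i^{1/2}u,\qquad V_i=\hat\mu_i+\Sigma_i^{1/2}B_i^{1/2}u,\qquad X=U_J,\qquad\tilde X=V_{J'}.
\]
These have the required distributions. Since $-\sigma I\preceq\Sigma_i^{1/2}-\Sigma_j^{1/2}\preceq\sigma I$, and since $|1-\sqrt v|\le|1-v|$ for each eigenvalue $v$ of $B_i$,
\[
\E\norm{U_i-U_j}^2\le R^2+\sigma^2d,\qquad
\E\norm{U_i-V_i}^2\le\sigma^2a^2+\sigma^2\norm{I-B_i^{1/2}}_F^2\le2\sigma^2a^2.
\]
By the triangle inequality and Jensen's inequality,
\[
\E\norm{X-\tilde X}^z\le2\,\E\norm{U_J-U_{J'}}^z+2\,\E\norm{U_{J'}-V_{J'}}^z\le\gamma Q+4(\sigma a)^z.\qedhere
\]
\end{proof}

As in~\cite{ZZM25}, the label $Y\in[c]$ has a public distribution, and we receive a fixed number of samples from each class. A loss $f$ is \emph{$(z,\lambda)$-H\"older} if $|f(x,y)-f(x',y)|\le\lambda\norm{x-x'}^z$ for all $x,x',y$.

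\begin{theorem}\label{thm:downstream}
Suppose each conditional distribution $(X\mid Y=y)$ is a GMM with the bounds $\sigma$ and $R$ above. Suppose each meets the hypotheses of Theorem~\ref{thm:main} with failure probability $\beta/c$, weight error $\gamma$, and relative error $a$, where
\[
\gamma=\min\left\{\frac12,\frac{\alpha}{2Q}\right\},\qquad a=\min\left\{\frac12,\frac{(\alpha/8)^{1/z}}{\sigma}\right\}.
\]
Run Algorithm~\ref{alg:main} on each class, and let $(\tilde X\mid Y=y)$ follow the resulting mixture. This is $(\eps,\delta)$-DP, and with probability at least $1-\beta$, every $(z,\lambda)$-H\"older loss $f$ satisfies
\[
\bigl|\E f(X,Y)-\E f(\tilde X,Y)\bigr|\le\lambda\alpha .
\]
\end{theorem}

\begin{proof}
Each record enters only one run, which gives privacy. With probability at least $1-\beta$, all $c$ runs succeed. Applying Lemma~\ref{lem:coupling} within each class then bounds the difference by $\lambda\,\E\norm{X-\tilde X}^z\le\lambda\alpha$.
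\end{proof}

For $\sigma\le1$, the terms $d^3/\alpha^{4/z}$ and $d^{5/2}/(\alpha^{2/z}\eps)$ in~\cite[Theorem~G.11]{ZZM25} thus improve to $d^2/\alpha^{2/z}$ and $d^2/(\alpha^{1/z}\eps)$. More generally, if $\sigma\le\sqrt d\,\alpha^{-1/z}$, then $1/a=O(\sqrt d\,\alpha^{-2/z})$, and~\eqref{eq:N} and~\eqref{eq:m} recover the sample size printed there. In this comparison we replace $\beta$ by $\beta/c$ for the union bound over classes, and we take $R$ to bound the largest distance between means, as their proof does.

\section{Limitations \& Future Works}

\paragraph{Subroutines.}
Like the original, our theorem takes private $k$-means and private Gaussian estimation as given. We do not simplify either subroutine.

\paragraph{Large scale.}
For $\sigma>\sqrt d\,\alpha^{-1/z}$, Theorem~\ref{thm:downstream} still applies, but we do not claim the downstream sample size printed in~\cite{ZZM25}. Its derivation there uses the scale-free Euclidean guarantee ruled out in Appendix~\ref{apx:estimator}.

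\paragraph{Separation.}
The proof classifies every sample correctly. It would be interesting to have an equally short analysis for overlapping components.

\section{Conclusion}

Approximate $k$-means recovers a separated mixture as soon as the total noise and the largest noise vector are small and no component is too rare. One Gaussian integral and one Chernoff bound verify these conditions. The private algorithm then behaves as if it had been given the labels.

\appendix

\section{Deferred Preliminaries}\label{apx:prelim}

\paragraph{Differential privacy.}
A mechanism $M$ is $(\eps,\delta)$-DP if $\Pr[M(D)\in S]\le e^\eps\Pr[M(D')\in S]+\delta$ for all events $S$ and all neighboring inputs $D,D'$. Except in (A2), neighbors differ by replacing one entry. We use three facts from~\cite{DR14}. Post-processing preserves privacy. The parameters $\eps$ and $\delta$ add under adaptive composition. Adding independent $\Lap(s/\eps)$ noise to the coordinates of a function of $\ell_1$ sensitivity $s$ is $(\eps,0)$-DP. The Laplace tail is $\Pr[|\Lap(v)|>vL]=e^{-L}$.

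\paragraph{Chernoff bound.}
If $W$ is binomial and $\theta\in(0,1)$, then $\Pr[|W-\E W|\ge\theta\,\E W]\le2e^{-\theta^2\E W/3}$~\cite[Corollary~4.6]{MU05}. Event (d) uses $\theta=\sqrt{3L/(w_iN)}\le1/2$.

\section{Private Gaussian Estimation}\label{apx:estimator}

This appendix determines $m$ for the estimator chosen in~\cite{ZZM25}. The proof of Theorem~\ref{thm:main} does not use it.

\begin{theorem}[Theorem 1.4 in~\cite{HKMN23}, without corruptions]\label{thm:hkmn}
For $a,\beta,\eps,\delta\in(0,1)$, there is an $(\eps,\delta)$-DP algorithm that takes
\begin{equation}\label{eq:m}
m=\tilde O\left(\frac{d^2+\ln^2(1/\beta)}{a^2}+\frac{d^2+\ln(1/\beta)}{a\eps}+\frac{\ln(1/\delta)}{\eps}\right)
\end{equation}
samples from any $\calN(\mu,\Sigma)$ with $\Sigma\succ0$ and, with probability at least $1-\beta$, returns $(\hat\mu,\hat\Sigma)$ with $\TV(\calN(\mu,\Sigma),\calN(\hat\mu,\hat\Sigma))\le a$.
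\end{theorem}

\begin{theorem}[Theorem 1.8 in~\cite{AAL23}]
If $\Sigma,\hat\Sigma\succ0$ and $\tau=\TV(\calN(\mu,\Sigma),\calN(\hat\mu,\hat\Sigma))<1/600$, then $(\hat\mu,\hat\Sigma)$ has relative error at most $200\tau$.
\end{theorem}

Running Theorem~\ref{thm:hkmn} with parameters $(a/600,\ \beta/(6k),\ \eps/10,\ \delta/10)$ therefore gives relative error at most $a$. This changes~\eqref{eq:m} only by constants and logarithmic factors.

\paragraph{Lists of any length.}
To obtain (A2), keep the first $m$ entries of the list, padding with zeros if necessary, and shuffle them uniformly before running the estimator. An insertion, deletion, or replacement changes at most one element of the retained multiset. The two shuffles can then be coupled to differ in at most one position, so privacy is preserved. On a list of at least $m$ independent Gaussian samples, the estimator receives $m$ such samples, so accuracy is preserved.

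\paragraph{The sample size must depend on $\sigma$.}
Take $k=d=1$. By Pinsker's inequality, the laws of $N$ samples from $\calN(0,\sigma^2)$ and from $\calN(3\alpha,\sigma^2)$ are within total variation distance $3\alpha\sqrt N/(2\sigma)$. An algorithm that estimates the mean to within $\alpha$ with probability $2/3$ in both cases forces this distance to be at least $1/3$. Hence $N\ge4\sigma^2/(81\alpha^2)$, even without privacy.

\end{document}
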